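# Linear programming formulations of polynomial size for near-optimal pricing and scheduling in multi-class queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed number of exponential servers, each with its own unbounded queue, and an arbitrary number of client classes. A controller sets prices, routes or refuses Poisson arrivals, and schedules preemptively. It maximizes the long-run average revenue minus positive linear waiting costs. The multi-class M/M/1 queue with dynamic pricing is the case of one server. Action decomposition removes the exponential number of actions from the Linear Programming (LP) formulation of this problem, but the number of states remains exponential in the number of classes. We show that, for every fixed $\eta>0$, a policy earning at least $1-\eta$ times the optimal gain can be obtained from a constant number of decomposed LPs of polynomial size. Nothing is assumed on the magnitudes of the rates, prices and costs. The LPs describe an auxiliary system in which clients with small waiting costs are replaced by fewer and larger ones. The real system tracks a simulation of it, with a loss that does not depend on the number of classes. The degree of the polynomial grows faster than exponentially in $1/\eta$, so the scheme is of theoretical interest.

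**Keywords:** Queueing control; Dynamic pricing; Linear programming; Approximation scheme; Curse of dimensionality.

## 1 Introduction

A Markovian queueing control problem can be solved by Dynamic Programming (DP) or by Linear Programming (LP), see Puterman (1994). With many classes of clients, both methods face exponentially many actions and exponentially many states. Waserhole, Gayon and Jost (2013) remove the first obstacle from the LP. When an action is a list of independent sub-actions, their decomposed LP needs one variable per state and sub-action. In this paper we address the second obstacle for their main example, taken with unbounded buffers.

**Example – Dynamic pricing in a multi-class M/M/1 queue.** *One server is shared by $n$ classes. Each class has its own service rate, waiting cost and finite menu of prices, and its arrival rate depends on the posted price. A class can also be closed. The controller may change the prices and the class in service at any time. Versions of this model are studied by Maglaras (2006), Çil et al. (2011) and Li and Neely (2012).*

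Even with at most one client per class, this example has $2^n$ states. Allowing at most $K$ clients in total leaves at most $(n+1)^K$ states. The following informal illustration shows why no constant $K$ is enough.

**Example – Dynamic pricing** (Truncation). *Class 1 has arrival rate 1, mean service time 1, price 1 and a huge waiting cost, so it can occupy the server only half of the time. For a small $h$, class 2 has arrival rate $1/(2h)$, mean service time $h$, price $h$ and waiting cost $h^2$. A gain close to 1 is reached by storing the class 2 clients that arrive during a class 1 service. Their number is of order $1/h$. With room for a constant number of clients, the gain is about $3/4$.*

Our main result, Theorem 2, is a polynomial-time approximation scheme for the dynamic pricing problem with unbounded buffers and positive linear waiting costs. It also covers any fixed number of heterogeneous servers to which clients are routed on arrival. The guarantee is relative to the best dynamic policy and holds for every instance, although the objective is a difference of two terms and the data may span arbitrarily many time scales.

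The method is to enlarge the clients whose waiting cost is small, while preserving the load, the revenue rate and the waiting cost per unit of work of their class. After this change, a constant number of clients does suffice. The main step, Theorem 1, transfers policies between the two systems in both directions. Its difficulty is that errors cannot be bounded class by class, since there are arbitrarily many classes. Nor can they be absorbed by a small reserve of capacity, since some clients cannot afford the slightest interruption.

We now mention related work. Papadimitriou and Tsitsiklis (1999) prove that the exact control of closed multi-class networks is EXP-complete. Approximate LP (de Farias and Van Roy, 2003) gives guarantees that depend on a choice of basis functions. For joint pricing and scheduling, Maglaras (2006) analyses a fluid model, Çil et al. (2011) obtain structural results for two classes, and Ata and Li (2026) give a numerical method for high dimensions. Constant-factor guarantees for static policies are known for loss systems (Levi and Radovanović, 2010) and, in a bicriteria sense, for single-class queues (Bergquist and Elmachtoub, 2023).

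The closest results are the approximation schemes of AmaniHamedani et al. (2025) for certain matching queues and the quasi-polynomial scheme of Akchen et al. (2026) for recommending congested services. They do not treat the scheduling of many classes on a shared server. We know of no earlier approximation scheme for our model, even with one server.

Several of our tools are borrowed:

- Pairwise waiting costs go back to Smith (1956), and quadratic potentials are standard in queueing (Bertsimas et al., 1994).
- Grouping small jobs and discarding a range of values are common in deterministic approximation schemes (Afrati et al., 1999; Hochbaum and Maass, 1985).
- Following a simulated system is used for restless bandits by Hong et al. (2023).

Section 2 defines the model and gives an LP for a bounded number of clients. Section 3 shows how to change the size of clients. Section 4 derives the approximation scheme, and Section 5 extends it to reduced action spaces.

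## 2 Multi-class queues with controlled arrivals

### 2.1 Definition

An instance has the following components.

- There are $m$ servers and a set $I$ of $n$ classes, partitioned into $I_1,\dots,I_m$. Clients of a class in $I_s$ wait at server $s$, in an unbounded buffer.
- A client of class $i$ has an exponential service time of mean $w_i>0$. It costs $b_i>0$ per unit of time while it waits. The *index* of the class is $\theta_i=b_i/w_i$.
- Each arrival stream $j\in J$ has a finite menu $A_j$ of *offers*. An offer $(i,\lambda,r)$ generates clients of class $i$ at Poisson rate $\lambda$, each paying $r$ on arrival. Every menu contains a null offer, with $\lambda=0$.

Routing is modelled by a menu whose offers lead to classes of different servers.

An *admission action* is a vector $a\in A=\prod_jA_j$. We write $f_i(a)$ for the arrival rate of class $i$ multiplied by $w_i$, and $R_i(a)$ for its revenue rate. Let $R(a)=\sum_iR_i(a)$. *Closing* class $i$ in an action means replacing its offers by null offers. This sets $f_i$ and $R_i$ to zero and leaves the other classes unchanged. The action with all classes closed is denoted by $0$.

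The state $x\in\mathbb N^n$ counts the clients of each class. We write $|x|=\sum_ix_i$, and $e_i$ for the unit vectors. Server $s$ serves a class $d_s\in I_s$ with $x_{d_s}>0$, or idles ($d_s=0$). Service is preemptive. We set $b_0=\theta_0=0$ and omit the service transition of an idle server. The waiting cost rate is

$$q(x,d)=\sum_sq_s(x,d_s),\qquad q_s(x,d_s)=\sum_{i\in I_s}b_ix_i-b_{d_s}.$$

The *top client* of a server is its client of highest index, with ties broken by a fixed rule.

Policies may be randomized and history dependent. As usual, a randomized action averages the rates. The *gain* of a policy is the upper limit of its expected revenue minus cost per unit of time, starting from the empty state. Let $g^*$ be the supremum of the gains.

A policy is *$M$-bounded* if it uses action $0$ whenever $|x|=M$. Let $g_M$ be the best gain of such a policy. The state space is then finite, so $g_M$ is attained by a stationary policy (Puterman, 1994).

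If $b_i$ is also charged during service, it suffices to lower the prices of class $i$ by $b_iw_i$. This preserves the gains of bounded policies, and hence $g^*$ by Lemma 2(a) below, whose proof applies to both conventions.

Most policies below make the system, together with a finite internal memory, a finite Markov chain. We call them *finite*. The symbols $\mathbb P$ and $\mathbb E$ then refer to the long-run distribution of the chain from its initial state. Under this distribution, every function of the state has mean drift zero. For the function $w_ix_i$, this gives

$$\mathbb E f_i=\mathbb P(\text{class } i\text{ is in service}),\qquad\text{hence}\qquad \mathbb E\sum_{i\in I_s}f_i\le1. \tag{1}$$

### 2.2 Fluid bound and bounded policies

The *fluid value* is the following maximum over distributions $z$ on $A$:

$$F=\max\Big\{\sum_a z_aR(a)\ :\ \sum_az_a\sum_{i\in I_s}f_i(a)\le1\ \ \forall s\Big\}. \tag{2}$$

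Only the marginal probabilities of the offers matter, so (2) is an LP of linear size. Part (b) of the next lemma is the argument of Levi and Radovanović (2010).

**Lemma 1.** *(a) Under a finite policy, the revenue rate earned from any set of classes is at most $F$. In particular $g_M\le F$. (b) We have $g^*\ge F/2$.*

Proof: (a) By (1), the distribution of the admission action is feasible in (2). It remains feasible when the other classes are closed.

(b) Let $z$ be optimal in (2). By closing classes, we may assume that $R_i(a)\ge0$ for all $i$ whenever $z_a>0$. Use the randomized action $z$, but close the classes of every busy server. No client ever waits. Each server is a loss system with offered load at most 1, so it is idle at least half of the time. The gain is therefore at least $F/2$. □

**Lemma 2.** *(a) We have $g^*=\sup_Mg_M$. (b) Let $G_0,\dots,G_{T-1}$ be disjoint sets of classes. For every $M$, there is a $t$ such that deleting the classes of $G_t$ lowers $g_M$ by at most $F/T$.*

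The proof is given in the appendix. Together, the two lemmata give $F/2\le g^*\le F$.

### 2.3 Optimality equations

To two clients of classes $i$ and $k$ at the same server, assign the *pair cost*

$$w_iw_k\min(\theta_i,\theta_k).$$

Let $\Gamma(x)$ be the sum of these costs over all such unordered pairs in $x$. It is the expected cost of emptying the system by always serving the top clients.

Fix $M\ge1$ and $\varepsilon\in(0,1)$, and let $\beta=\varepsilon/(M\max_iw_i)$. For a function $V$ on $\{x:|x|\le M\}$, define

$$\alpha(x,a)=R(a)+\sum_i\frac{f_i(a)}{w_i}\big(V(x+e_i)-V(x)\big),$$

$$\sigma_s(x,d_s)=-q_s(x,d_s)+\frac{V(x-e_{d_s})-V(x)}{w_{d_s}}.$$

We consider the equations

$$\beta\big(V(x)+\Gamma(x)\big)=\max_a\alpha(x,a)+\sum_s\max_{d_s}\sigma_s(x,d_s), \tag{3}$$

where only $a=0$ is allowed if $|x|=M$. They are the optimality equations of a finite problem with discount rate $\beta$ and an extra cost rate $\beta\Gamma$, so they have a unique solution $V$. Let $a(x)$ and $d(x)$ be maximizers in (3), and put $\gamma=\beta V(0)$.

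The purpose of the extra cost is part (a) of the next lemma. It will allow us to close the system at arbitrary moments, with a loss proportional to the time spent closed.

**Lemma 3.** *For every state $x$ and server $s$:*

*(a) $\sigma_s(x,d_s(x))\ge0$;*

*(b) $\alpha(x,a(x))+\sum_s\sigma_s(x,d_s(x))\ge(1-\varepsilon)\gamma$.*

*Moreover, $(1-\varepsilon)\gamma\le g_M\le\gamma$.*

Proof: Let $U=V+\Gamma$. The definition of $\Gamma$ gives

$$\alpha(x,a)=R(a)+\sum_i\frac{f_i(a)}{w_i}\big(U(x+e_i)-U(x)\big)-\sum_s\sum_{i,k\in I_s}f_i(a)\,w_kx_k\min(\theta_i,\theta_k),$$

$$\sigma_s(x,d_s)=\frac{U(x-e_{d_s})-U(x)}{w_{d_s}}-\sum_{k\in I_s}w_kx_k(\theta_k-\theta_{d_s})^+. \tag{4}$$

In both expressions the subtracted sum is nondecreasing in $x$. In (4), it vanishes when the top client is served or the queue is empty.

We first show that $U$ is nonincreasing. Let $(x,y)$ maximize $\Delta=U(x)-U(y)$ over all pairs with $y\le x$, and let $a=a(x)$ and $d=d(x)$. If $|x|<M$, maximality gives $U(x+e_i)-U(x)\le U(y+e_i)-U(y)$ for all $i$. If $|x|=M$, then $a=0$. In both cases $\alpha(x,a)\le\alpha(y,a)$. Now consider a server $s$.

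- Suppose $d_s\neq0$ and $y_{d_s}>0$. Maximality, applied to the pair $(x-e_{d_s},y-e_{d_s})$, gives $\sigma_s(x,d_s)\le\sigma_s(y,d_s)$.
- Otherwise $d_s=0$ or $y\le x-e_{d_s}$. In the latter case, maximality gives $U(x-e_{d_s})\le U(x)$. Hence $\sigma_s(x,d_s)\le0$. Let $k$ be the class of the top client of $y$ at server $s$. Maximality, applied to $(x,y-e_k)$, gives $U(y-e_k)\ge U(y)$, so $\sigma_s(y,k)\ge0$. If that queue is empty, then $\sigma_s(y,0)=0$.

Summing these comparisons in (3) yields $\beta U(x)\le\beta U(y)$. Thus $\Delta\le0$, and $U$ is nonincreasing. Serving the top client in (4) now proves (a).

Every maximum in (3) is therefore nonnegative, and so is $U$. If $k$ is the class of a top client of $x$, then (3) and (4) give $\beta U(x)\ge(U(x-e_k)-U(x))/w_k$. Hence $U(x)\ge(1-\beta w_k)U(x-e_k)$. Iterating at most $M$ times, we obtain

$$(1-\varepsilon)\gamma\le\beta U(x)\le\gamma.$$

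This proves (b). Finally, $\alpha+\sum_s\sigma_s$ is the profit rate plus the drift of the bounded function $V$. It is at most $\gamma$ for every action, and at least $(1-\varepsilon)\gamma$ for $(a(x),d(x))$. The bounds on $g_M$ follow. □

### 2.4 LP formulation

The maximum over $a$ in (3) splits over the streams. By Section 6.2 of Waserhole et al. (2013), $V$ is the optimal solution of the following program.

**Decomposed Primal LP (5)**

$$
\begin{aligned}
\min\ &\sum_{|x|\le M}V(x)\\
\text{s.t. }&u(x,j)\ge\lambda\big(r+V(x+e_i)-V(x)\big),&&|x|<M,\ j\in J,\ (i,\lambda,r)\in A_j,\\
&v(x,s)\ge\sigma_s(x,d_s),&&|x|\le M,\ \forall s,\ \forall d_s,\\
&\beta\big(V(x)+\Gamma(x)\big)\ge\sum_ju(x,j)+\sum_sv(x,s),&&|x|\le M,\\
&u(x,j)\ge0.
\end{aligned}
$$

There are at most $(n+1)^M$ states. Each contributes a number of variables and constraints that is linear in the number of offers, classes and servers.

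## 3 Changing the size of patient clients

### 3.1 Definition

Throughout this section, we fix positive parameters satisfying

$$\varepsilon\le\frac1{10m},\qquad B\ge\frac1\varepsilon,\qquad\delta\le\frac{\varepsilon^5}B. \tag{6}$$

**Definition 1** (Twin instances). *Two instances $\mathcal I$ and $\mathcal I'$ are twins if they have the same servers, classes and actions, the same values $\theta_i$, $f_i(a)$ and $R_i(a)$, and if each class is of one of three kinds:*

- *patient: $b_i\le\delta$ and $b_i'\le\delta$;*
- *ordinary: $\delta<b_i=b_i'\le B$;*
- *urgent: $b_i=b_i'\ge B/\varepsilon^6$.*

Primes refer to $\mathcal I'$. Twins have the same fluid value, and their ordinary and urgent classes are identical. A patient class may consist of many small clients in one twin and of a few large clients in the other.

### 3.2 The tracking policy

We construct a policy for $\mathcal I'$, the *real* system, whose state is $y$. The policy maintains a *simulated* copy of $\mathcal I$, whose state is $x$. It uses the maximizers $a(x)$ and $d(x)$ of (3) for $\mathcal I$ and some bound $M$. Both systems start empty.

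For a server $s$, a level $\theta>0$ and a tolerance $u\ge0$, define

$$D_s(\theta)=\sum_{\substack{i\in I_s\text{ patient}\\ \theta_i\ge\theta}}(w_i'y_i-w_ix_i),\qquad X_s(u)=\int_0^\infty\big(D_s(\theta)-u\big)^+d\theta.$$

Thus $D_s(\theta)$ is the excess of real over simulated patient work of index at least $\theta$. Integrating over $\theta$ gives

$$\sum_{i\in I_s\text{ patient}}(b_i'y_i-b_ix_i)\le X_s(0). \tag{7}$$

The real server $s$ is *late* in three cases:

- (L1) it holds an urgent client other than its top client;
- (L2) its top client is its only urgent client, has class $k$, and $X_s(\varepsilon w_k)>\varepsilon$;
- (L3) it holds no urgent client, and $X_s(0)>\varepsilon$.

The *default choice* of a real server is its top client if it holds an urgent client. Otherwise it is its patient client of highest index. If it holds neither urgent nor patient clients, the default choice is to idle.

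The *tracking policy* has three rules.

1. If some server is late, the simulation is *frozen*. The real system uses action $0$, and each real server makes its default choice.
2. Otherwise the simulation is *running*, with service action $d=d(x)$. If $d_s$ is an ordinary or urgent class and $y_{d_s}>0$, then server $s$ is *coupled*. This means that the real server also serves class $d_s$, and that a real completion is copied to the simulation. Every other real server makes its default choice, and the corresponding simulated completions are drawn independently.
3. While running, the systems are *open* if both waiting cost rates are at most $1/\varepsilon$. They then both use $a(x)$. Real arrivals of ordinary and urgent clients are copied to the simulation, and simulated patient arrivals are drawn independently. When they are not open, both systems use action $0$.

While it runs, the simulation has the transition rates of $\mathcal I$. The rules preserve the invariant

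$$y_i\le x_i\quad\text{for every ordinary or urgent class } i. \tag{8}$$

Just before a real arrival, the waiting real clients have total cost rate at most $1/\varepsilon$. Just after it, each server holds at most two other clients, namely the one in service and the new one. Between arrivals, clients only leave. Hence, at all times and for every $s$,

$$\sum_{i\in I_s\text{ not urgent}}b_i'y_i\le3B,\qquad X_s(0)\le\sum_{i\in I_s\text{ patient}}b_i'y_i\le\frac2\varepsilon. \tag{9}$$

For the same reason, the policy is $K$-bounded for every integer $K\ge1/(\varepsilon\min_ib_i')+m+1$. Since $|x|\le M$, it is a finite policy.

### 3.3 Performance of the tracking policy

**Theorem 1.** *Assume (6), and let $\mathcal I$ and $\mathcal I'$ be twins with fluid value at most 1. For every $M$, the tracking policy has gain at least $g_M(\mathcal I)-9m\varepsilon$ in $\mathcal I'$.*

Proof: Write $g=g_M(\mathcal I)$, so that $0\le g\le1$. The two systems have the same average revenue rate $\bar R$, and $\bar R\le1$ by Lemma 1. Let $c'$ be the average real waiting cost. Let $c$ be the average simulated waiting cost, where nothing is charged while the simulation is frozen. We must bound $\bar R-c'$ from below.

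*Step 1: the simulated gain.* The mean drift of $V(x)$ is zero. We apply Lemma 3(b) when the systems are open, and Lemma 3(a) when the simulation is running but not open. This gives

$$\bar R-c\ge(1-\varepsilon)\,g\;\mathbb P(\text{open}). \tag{10}$$

In particular $c\le1$. Let $\mathcal O$ be the event that the simulation is running and some simulated urgent client waits. In case (L1), a real urgent client waits. By Markov's inequality,

$$\mathbb P(\mathcal O)\le\varepsilon^6/B,\qquad\mathbb P(\text{(L1) at some server})\le c'\varepsilon^6/B. \tag{11}$$

*Step 2: the simulation is rarely frozen.* Fix a server $s$ and let

$$\Phi=\frac12\int_0^\infty\big(D_s(\theta)^+\big)^2d\theta.$$

An arrival or departure of a patient client of class $i$, in either system, adds some $h\in\{\pm w_i,\pm w_i'\}$ to $D_s$ on $(0,\theta_i]$. Since $|h|\theta_i\le\delta$, it increases $\Phi$ by at most

$$h\int_0^{\theta_i}D_s(\theta)^+d\theta+\frac{\delta|h|}2.$$

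Multiplying by the rates, we bound the contributions to the drift of $\Phi$.

- Real and simulated arrivals of class $i$ occur at rates $f_i/w_i'$ and $f_i/w_i$. Their integral terms cancel, leaving at most $\delta f_i$.
- A simulated patient service contributes at most $X_s(0)+\delta/2$.
- A real patient service always concerns the real patient client of highest index, and $D_s\le0$ above that index. It contributes at most $-X_s(0)+\delta/2$.

By (1), the terms in $\delta$ have total mean at most $2\delta$.

Suppose that the simulated server $s$ serves a patient client outside $\mathcal O$. Then it holds no urgent client, and by (8) neither does the real server. So either the real server serves a patient client, or it holds none and $X_s(0)=0$. In both cases the terms $\pm X_s(0)$ sum to zero. On $\mathcal O$ their sum is at most $2/\varepsilon$, by (9). In case (L3) it is less than $-\varepsilon$, and in all remaining situations it is nonpositive. As the mean drift is zero,

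$$\varepsilon\,\mathbb P(\text{(L3) at }s)\le2\delta+\frac2\varepsilon\,\mathbb P(\mathcal O)\le\frac{4\varepsilon^5}B.$$

Now consider case (L2) at $s$, with an urgent client of class $k$. The only event that can affect server $s$ is the departure of this client. It leaves $D_s$ unchanged, so case (L3) follows. Removing patient clients whose mean service times sum to $u$ lowers $D_s$ by at most $u$ everywhere. Since $X_s(\varepsilon w_k)>\varepsilon$ initially, case (L3) lasts until this sum exceeds $\varepsilon w_k$.

Credit each real departure with the mean service time of its class. Credits accrue at expected rate 1 whenever the server works, and it works throughout (L2) and (L3). We have just seen that each credit $w_k$ earned in (L2) is followed by a period of (L3) earning more than $\varepsilon w_k$. Therefore

$$\varepsilon\,\mathbb P(\text{(L2) at }s)\le\mathbb P(\text{(L3) at }s).$$

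Let $\mathcal Z$ be the event that the simulation is frozen. Summing over the servers and using (6) and (11),

$$\mathbb P(\mathcal Z)\le\frac{c'\varepsilon^6+4m(\varepsilon^3+\varepsilon^4)}B\le\frac{c'\varepsilon^6+\varepsilon^2/2}B. \tag{12}$$

*Step 3: urgent services are almost always coupled.* Let $\mathcal N_s$ be the event that the simulation is running and its server $s$ serves an urgent class without being coupled. By (1), applied to both systems, the real and simulated servers spend the same fraction of time on urgent classes. Hence $\mathbb P(\mathcal N_s)$ is also the probability that the real server serves an urgent class without being coupled.

If the latter happens while running, the simulation holds a client of the same class by (8), and does not serve that class. So $\mathcal O$ occurs. Thus

$$\mathbb P(\mathcal N_s)\le\mathbb P(\mathcal Z)+\mathbb P(\mathcal O). \tag{13}$$

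*Step 4: splitting the waiting cost.* In either system, let $\Gamma^{\rm u}$ be the sum of the pair costs over the pairs that contain an urgent client. Its mean drift is zero. Adding this drift to the waiting cost rate, we write the average waiting cost as the mean of two nonnegative terms.

- The *arrival term* is the rate at which arrivals increase $\Gamma^{\rm u}$. In the simulation, class $i\in I_s$ contributes
$$f_i\sum_kw_kx_k\min(\theta_i,\theta_k). \tag{14}$$
Here $k$ ranges over $I_s$ if $i$ is urgent, and over the urgent classes of $I_s$ otherwise.
- The *residual term* is the waiting cost rate minus the rate at which services decrease $\Gamma^{\rm u}$. A waiting client of class $k\in I_s$ contributes $w_k(\theta_k-\theta_{d_s})^+$ if $k$ or $d_s$ is urgent, and $b_k$ otherwise.

The same formulas hold in the real system, with its own state, parameters and service action. The simulated terms are zero on $\mathcal Z$.

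*Step 5: comparing the arrival terms.* These terms vanish unless the systems are open, so we may assume that no server is late. By (8), the ordinary and urgent classes $k$ contribute no more to the real version of (14) than to the simulated one. Patient classes $k$ appear only when $i$ is urgent. Their real contribution minus their simulated contribution is then

$$f_i\int_0^{\theta_i}D_s(\theta)\,d\theta.$$

If the real server holds no urgent client, the integral is at most $X_s(0)\le\varepsilon$. Otherwise its top client is urgent, of class $k$ say, and $D_s\le0$ above $\theta_k$. The integral is then at most

$$X_s(\varepsilon w_k)+\varepsilon w_k\min(\theta_i,\theta_k)\le\varepsilon+\varepsilon\,w_kx_k\min(\theta_i,\theta_k),$$

because $x_k\ge1$. In all cases, the real contribution of class $i$ is at most $1+\varepsilon$ times (14), plus $\varepsilon f_i$. By (1), the terms $\varepsilon f_i$ have total mean at most $m\varepsilon$.

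*Step 6: comparing the residual terms.* Fix a server $s$. We first show that its real residual term never exceeds the simulated one by more than $3B$.

Under the default choice, the real server either holds no urgent client or serves its top client. Only non-urgent clients can then contribute, and (9) applies. If the server is coupled, its waiting ordinary and urgent clients are among those of the simulation by (8), with equal contributions. Its patient clients contribute at most $3B$.

Outside $\mathcal Z\cup\mathcal O\cup\mathcal N_s$, the excess is at most $\varepsilon+\delta$. Indeed, only two cases are possible.

- The simulated server serves an urgent class and is coupled. Since (L1) does not hold, the real server serves its top client, which is urgent. The real residual term is zero.
- The simulated server holds no urgent client, and so neither does the real one. Both residual terms are then plain waiting cost rates. By (8) and rule 2, no ordinary class has more waiting clients in the real system than in the simulation. For patient classes, the excess is at most $X_s(0)+\delta\le\varepsilon+\delta$ by (7). The term $\delta$ accounts for a simulated client in service.

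*Step 7: conclusion.* Steps 4 to 6 and (13) give

$$c'\le(1+\varepsilon)c+m\varepsilon+m(\varepsilon+\delta)+6mB\big(\mathbb P(\mathcal Z)+\mathbb P(\mathcal O)\big).$$

We substitute (11) and (12), and use $c\le1$, $\delta\le\varepsilon^6$ and $\varepsilon\le1/10$. This yields

$$c'\le c+\tfrac72m\varepsilon+6m\varepsilon^6c'.$$

Since $m\varepsilon\le1/10$, it follows that $c'\le2$, and then that $c'\le c+4m\varepsilon$. By rule 3, Markov's inequality and (12),

$$\mathbb P(\text{not open})\le\mathbb P(\mathcal Z)+\varepsilon c+\varepsilon c'\le4\varepsilon.$$

Finally, (10) gives

$$\bar R-c'\ge(1-\varepsilon)(1-4\varepsilon)g-4m\varepsilon\ge g-9m\varepsilon.\qquad\square$$

## 4 Using decomposed LPs to obtain an approximation scheme

### 4.1 Construction

Given $\eta\in(0,1)$, set

$$T=\lceil42m/\eta\rceil,\qquad\varepsilon=1/T,\qquad\delta=T^{-6T},\qquad K=T^{6T+1}+m+1,\qquad B_t=T^{6t+1}.$$

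Conditions (6) hold with $B=B_t$ for each $t=0,\dots,T-1$. The algorithm is as follows.

1. Compute $F$. If $F=0$, return the policy that always uses action $0$. Otherwise change the unit of money so that $F=1$.
2. For $t=0,\dots,T-1$, let $\mathcal I_t$ be the instance without the classes such that $B_t<b_i<B_{t+1}$.
3. Build $\widetilde{\mathcal I}_t$ from $\mathcal I_t$. For each class with $b_i<\delta$, multiply its mean service time, waiting cost and prices by $\delta/b_i$, and divide its arrival rates by the same factor.
4. Solve LP (5) for $\widetilde{\mathcal I}_t$ with $M=K$. Let $\gamma_t$ be the resulting value of $\gamma$.
5. Choose $\tau$ maximizing $\gamma_\tau$. Return the tracking policy with real system $\mathcal I_\tau$ and simulated system $\widetilde{\mathcal I}_\tau$. The deleted classes remain closed.

Step 3 preserves $\theta_i$, $f_i$ and $R_i$. Since $B_{t+1}=B_t/\varepsilon^6$, the instances $\mathcal I_t$ and $\widetilde{\mathcal I}_t$ are twins for $B=B_t$. Their fluid value is at most 1.

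### 4.2 Main result

**Theorem 2.** *Fix the number $m$ of servers and $\eta\in(0,1)$. For every instance of Section 2.1 with rational data, the algorithm runs in time polynomial in the encoding length. It returns a policy with gain at least $(1-\eta)g^*$. Besides the fluid LP, it solves $T$ decomposed LPs, each on at most $(n+1)^K$ states, where $T$ and $K$ depend only on $m$ and $\eta$. The policy is randomized, has finite memory, and computes each decision in polynomial time.*

Proof: If $F=0$, then $g^*=0$ by Lemmata 1 and 2. Assume therefore that $F=1$, so that $g^*\ge1/2$. The sets deleted in step 2 are disjoint. By Lemma 2, there exist $M$ and $t$ such that

$$g_M(\mathcal I_t)\ge g^*-2\varepsilon.$$

The bound $M$ is used only in the analysis.

Apply Theorem 1 with $\mathcal I_t$ as the simulated system and $\widetilde{\mathcal I}_t$ as the real one. All waiting costs in $\widetilde{\mathcal I}_t$ are at least $\delta$, so the tracking policy is $K$-bounded. Hence

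$$g_K(\widetilde{\mathcal I}_t)\ge g^*-2\varepsilon-9m\varepsilon.$$

By Lemma 3 and the choice of $\tau$,

$$g_K(\widetilde{\mathcal I}_\tau)\ge(1-\varepsilon)\gamma_\tau\ge(1-\varepsilon)\gamma_t\ge(1-\varepsilon)g_K(\widetilde{\mathcal I}_t)\ge g_K(\widetilde{\mathcal I}_t)-\varepsilon.$$

Now apply Theorem 1 in the other direction, with $\widetilde{\mathcal I}_\tau$ simulated and $\mathcal I_\tau$ real. The returned policy has gain at least

$$g^*-3\varepsilon-18m\varepsilon\ge g^*-21m\varepsilon\ge(1-\eta)g^*.$$

As $K$ is a constant, each LP has polynomial size and coefficients of polynomial encoding length. A decision of the policy requires reading $a(x)$ and $d(x)$ from a table and evaluating the $X_s$. These are integrals of step functions with at most $n$ steps. Simulated events are generated by exponential clocks. □

### 4.3 Benefits and limits

The constant $K$ does not depend on the rates, the costs or the number of classes. The real queues may be arbitrarily long, although the LP never represents more than $K$ clients. On the other hand, the value of $K$ given by our proof is far too large for computation.

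**Example – Dynamic pricing** (Finite buffers). *The case $m=1$ of Theorem 2 is an approximation scheme for the example of Section 1. By rule 3, its policy never holds more than $TF/b_i+2$ clients of class $i$, in the original unit of money. Blocking can be imitated by null offers, so finite buffers cannot increase the optimal gain. The guarantee therefore also holds for buffers of at least this size. Smaller buffers, which Waserhole et al. (2013) allow, are not covered by our proof.*

## 5 Reduced action spaces

The proofs use an admission action only through the vector $(f_i(a),R_i(a))_{i\in I}$, and they need only the possibility of closing a class. This permits constraints that link the prices of different streams.

**Corollary 1.** *Replace $A$ by a nonempty finite set of rational vectors $(f_i,R_i)_{i\in I}$ of polynomial encoding length, with $f\ge0$. Assume that setting any pair $(f_i,R_i)$ to $(0,0)$ keeps a vector in $A$. Assume also that linear functions can be maximized over $A$ in polynomial time. Then, for fixed $m$ and $\eta$, a policy with gain at least $(1-\eta)g^*$ can be computed in polynomial time.*

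Proof: The product form of $A$ was used only to solve (2) and (5) and to find the maximizers $a(x)$. Program (2) optimizes over the convex hull of $A$ intersected with $m$ half-spaces. In (5), replace $\sum_ju(x,j)$ by a single variable $u(x)$, subject to $u(x)\ge\alpha(x,a)$ for all allowed $a$.

For given $x$ and $V$, the function $\alpha(x,a)$ is linear in $(f_i,R_i)_i$. One maximization over $A$ therefore separates these constraints and also provides $a(x)$. Both programs can thus be solved in polynomial time, by the equivalence of optimization and separation for rational polyhedra (Grötschel et al., 1988). □

**Example – Dynamic pricing** (Limited promotions). *Choose disjoint sets of non-null offers, and impose an integer upper bound on the number of offers posted from each set. These are action reduction constraints in the sense of Waserhole et al. (2013), with zero lower bounds. Linear optimization over the remaining actions is a bipartite flow problem, so Corollary 1 applies. Positive lower bounds are excluded, because they prevent closing the system.*

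## A Restricting the clients of a policy

Proof of Lemma 2: Both parts use the same construction. Run a given policy on a simulated system, and designate some arrivals as *fictitious*, according to their class and the current simulated state. The corresponding classes are closed in the real system, and their arrivals are generated internally. All other arrivals are common to the two systems.

Each simulated server works on the oldest client of the class it selects. The real server works on the same client, or idles if that client is fictitious, in which case the completion is generated internally. The real clients always form a subset of the simulated ones. The real waiting cost is at most the simulated cost, and only the revenue of fictitious clients is lost.

(a) Let $M>m$, and make arrivals fictitious whenever the simulation holds at least $M$ clients. The real policy is $M$-bounded. Let $R_{\max}=\max_aR(a)$, and let $p$ be the expected average profit of the given policy over some finite horizon. Its expected average cost over that horizon is at most $R_{\max}-p$.

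With at least $M$ clients, the cost rate is at least $(M-m)\min_ib_i$. This bounds the fraction of time during which arrivals are fictitious. The real expected average profit is therefore at least

$$p-\frac{R_{\max}(R_{\max}-p)}{(M-m)\min_ib_i}.$$

Letting the horizon and then $M$ tend to infinity gives $\sup_Mg_M\ge g^*$. The reverse inequality is immediate.

(b) Take an optimal stationary $M$-bounded policy. By Lemma 1(a), its revenue rate from $G_0\cup\dots\cup G_{T-1}$ is at most $F$. Some $G_t$ therefore contributes at most $F/T$. Make all arrivals of the classes in $G_t$ fictitious. The real policy is $M$-bounded, never opens these classes, and loses at most $F/T$. □
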